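# On Certifying $f$-Domain Discrepancy Bounds: The Polynomial-Time Limit of Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

The $f$-domain discrepancy ($f$-DD) of Wang and Mao (2024) bounds the target error in unsupervised domain adaptation, and localization sharpens the bound. We determine how far these bounds can be improved if they must be computed in polynomial time. We consider homogeneous halfspaces, an isotropic log-concave source and an arbitrary target. Let $\omega(\rho)$ be the largest target mass flipped by tilting the classifier by at most $\rho$. A semidefinite program certifies a bound of order $\rho^2\int_\rho^\infty\omega(s)s^{-3}ds$. This is at most a constant times the global $f$-DD bound for every $f$, and it can be quadratically smaller. Over targets whose $\omega$ lies below a given envelope that is concave in $\rho^2$, the program has *exactly* the best worst-case guarantee, unless P = NP. Under the Small-Set Expansion Hypothesis, it is optimal up to constants for all envelopes of polynomial growth. It follows that the localized $f$-DD bound cannot be matched within any constant factor, and that transfer exponents have a computational threshold at $1/2$.

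## 1 Introduction

A classifier is often deployed on a distribution from which no labels are available. The theory of unsupervised domain adaptation (UDA) bounds its error there through a discrepancy between the source and target domains [2, 3, 4]. Since discrepancies compare predictions on unlabelled points, one hopes to evaluate these bounds before deployment.

Recently, Wang and Mao [1] introduced the $f$-DD, which is anchored at the given classifier and optimized over a scaling parameter. They obtain faster rates by restricting it to a Rashomon set, and they suggest a power transformation as a route to the transfer exponents of [5]. Their framework raises three questions.

First, the $f$-DD is a supremum over hypotheses. An imperfectly trained adversary underestimates it, whereas an error bound needs an overestimate. Can a comparable bound be certified efficiently? Second, localization only decreases the discrepancy. Does it have a computational price? Third, which transfer exponents can an efficiently computed bound exploit? Existing efficient tests [7, 8, 9, 10] do not answer these questions, because they are guaranteed to succeed only on targets that satisfy additional distributional conditions.

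In this work, we answer all three for halfspaces. Our contributions are as follows.

- In Section 3, we observe that optimizing the scaling parameter makes every global $f$-DD bound a concave majorant of one function, the disagreement profile. The bound therefore also controls an average of the profile over larger radii.
- In Section 4, we certify that average by a semidefinite program (cf. Theorem 4.1). The resulting generalization bound competes with all $f$-DD bounds at once (cf. Theorem 4.2).
- In Section 5, we prove our main results. Improving the worst-case value of the program by any amount is NP-hard (cf. Theorem 5.1). Under the Small-Set Expansion Hypothesis, the average is also the limit for steeper profiles (cf. Theorem 5.2). We deduce the threshold for transfer exponents (cf. Corollary 5.1) and the hardness of localized $f$-DD (cf. Corollary 5.2).

## 2 Preliminaries

**Notations and UDA Setup.** Let $\mu$ and $\nu$ be the source and target distributions on $\mathbb R^d\times\{\pm1\}$, with zero-one risks $R_\mu$ and $R_\nu$. The class $\mathcal H$ consists of the halfspaces $h_w(x)=\mathrm{sign}(w\cdot x)$, $w\ne0$. The Rashomon set is $\mathcal H_r=\{h'\in\mathcal H:R_\mu(h')\le r\}$, and $\lambda_r^*=\inf_{h'\in\mathcal H_r}\{R_\mu(h')+R_\nu(h')\}$.

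Writing $\theta$ for the angle, we assume that
$$c_1\theta(w,w')\le\mu(h_w\ne h_{w'})\le c_2\theta(w,w').\tag{1}$$
For a standard Gaussian, $c_1=c_2=1/\pi$. For isotropic log-concave sources, (1) holds with universal constants (see [11]). We fix $h=h_w$ with $\|w\|=1$. Our only assumption on the target is $\nu(w\cdot x=0)=0$.

**Background on $f$-DD.** Let $\phi:\mathbb R_+\to\mathbb R$ be convex with $\phi(1)=0$. Its conjugate $\phi^*$ is nondecreasing and satisfies $\phi^*(y)\ge y$. Put
$$I_\phi(t,p)=\inf_\alpha\{p\,\phi^*(t+\alpha)+(1-p)\phi^*(\alpha)-\alpha\}.$$

**Definition 2.1** ($f$-DD [1]). For the zero-one loss,
$$\mathrm D_\phi^{h,\mathcal H}=\sup_{h'\in\mathcal H,\ t\in\mathbb R}\ t\,\nu(h\ne h')-I_\phi\big(t,\mu(h\ne h')\big).$$
The localized $f$-DD $\mathrm D_\phi^{h,\mathcal H_r}$ restricts the supremum to $h'\in\mathcal H_r$ and $t\ge0$.

Both quantities are nonnegative, as $t=0$ shows.

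**Profiles and Certificates.** Represent a target point $x$ by $z=x/(w\cdot x)-w\in w^\perp$. Every halfspace at an acute angle $\theta$ from $h$ equals $h_{w-v}$ for some $v\perp w$ with $\|v\|=\tan\theta$. Since $(w-v)\cdot x=(w\cdot x)(1-v\cdot z)$,
$$\nu(v\cdot z>1)\le\nu(h\ne h_{w-v})\le\nu(v\cdot z\ge1).\tag{2}$$

**Definition 2.2** (Profile). The disagreement profile is $\omega_\nu(\rho)=\sup_{\|v\|\le\rho}\nu(v\cdot z\ge1)$.

This is a label-free version of the weak modulus of transfer [6].

**Definition 2.3** (Certificate). A certificate is an algorithm that takes $h$, a finitely supported $\nu$ and a radius $\rho$, all rational, and returns a number $B(\nu,\rho)\ge\omega_\nu(\rho)$.

**Remark 2.1.** Every valid target error bound must control the profile. Suppose that a Gaussian source is labelled by $h$ and the target by an unknown $h'\in\mathcal H_r$. Then $R_\nu(h)=\nu(h\ne h')$ and $\lambda_r^*\le r$. A bound $R_\nu(h)\le R_\mu(h)+B+\lambda_r^*$ computed without target labels therefore needs $B\ge\omega_\nu(\rho)-r$ for all $\rho<\tan(\pi r)$.

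Our hard instances are *lists*: uniform distributions on finite multisets of rational points $x=(1,z)$, with $w=e_1$. We say that it is *NP-hard to separate* two properties if a polynomial-time reduction maps satisfiable 3SAT formulas to instances with the first, and unsatisfiable ones to instances with the second. One can sample from a list, so the lower bounds also apply to randomized sample-based procedures, provided NP $\not\subseteq$ BPP.

## 3 Warm-Up: $f$-DD Bounds Are Concave Majorants

The profile gives the following error bound.

**Lemma 3.1.** *Let $h\in\mathcal H_{r_1}$, $r+r_1\le c_1$ and $\rho=2(r+r_1)/c_1$. Then $R_\nu(h)\le\omega_\nu(\rho)+\lambda_r^*$.*

To see what the $f$-DD says about the profile, take $t>0$ and $\alpha$ with $\phi^*(\alpha+t)<\infty$. Definition 2.1 gives, for every $h'\in\mathcal H$,
$$\nu(h\ne h')\le a+b\,\mu(h\ne h'),\qquad a=\frac{\mathrm D_\phi^{h,\mathcal H}+\phi^*(\alpha)-\alpha}{t},\quad b=\frac{\phi^*(\alpha+t)-\phi^*(\alpha)}{t}.\tag{3}$$
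We call $U_\phi(s)=\inf_{t,\alpha}(a+bs)$ the *$f$-DD bound*. Since $a,b\ge0$, it is concave and nondecreasing, and $U_\phi(Ls)\le L\,U_\phi(s)$ for $L\ge1$.

**Remark 3.1.** In the notation of [1], for $p=\mu(h\ne h')\in(0,1)$,
$$U_\phi(p)=p+\inf_{t>0}\frac{\mathrm D_\phi^{h,\mathcal H}+K_{h',\mu}(t)}{t}.$$
Theorem 4.1 of [1] replaces $K_{h',\mu}$ by its supremum over $h'$, so $U_\phi$ is a sharper form of that estimate. For KL it contains both a slow and a fast rate:
$$U_{\rm KL}(s)\le\min\Big\{s+\sqrt{\mathrm D^{h,\mathcal H}_{\rm KL}/2},\ \ \mathrm D^{h,\mathcal H}_{\rm KL}+(e-1)s\Big\}.$$

A concave majorant controls the profile at all larger radii, which motivates our central definition.

**Definition 3.1** (Hardy average). For nondecreasing $\omega:[0,\infty)\to[0,1]$ and $\rho>0$, let
$$\mathsf T\omega(\rho)=\int_0^1\omega(\rho/\sqrt\tau)\,d\tau=2\rho^2\int_\rho^\infty\frac{\omega(s)}{s^3}\,ds,\qquad \mathsf T\omega(0)=\omega(0).$$

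Let $\Gamma\in[0,\infty]$ be a random variable whose distribution function is the right-continuous version of $\omega$. For $\rho>0$,
$$\mathsf T\omega(\rho)=\mathbb E\min\{1,\rho^2/\Gamma^2\}.\tag{4}$$
In particular, $\mathsf T\omega$ is nondecreasing and concave as a function of $\rho^2$.

**Lemma 3.2.** *For every $\phi$ and $\rho$, we have $\omega_\nu(\rho)\le U_\phi(c_2\rho)$ and $\mathsf T\omega_\nu(\rho)\le U_\phi(2c_2\rho)$.*

## 4 One Efficient Bound for All $f$-Divergences

We relax the tilt $v$ to a mean $\bar v$ and a covariance $\Sigma$. By Cantelli's inequality, a variable with mean $a$ and variance $\sigma^2$ reaches $1$ with probability at most
$$\kappa(a,\sigma^2)=\begin{cases}\sigma^2/\big(\sigma^2+(1-a)^2\big),&a<1,\\ 1,&a\ge1.\end{cases}$$

**Definition 4.1** (Semidefinite profile).
$$\mathsf S_\nu(\rho)=\sup\big\{\mathbb E_\nu\,\kappa(\bar v\cdot z,\ z^\top\Sigma z):\ \Sigma\succeq0,\ \|\bar v\|^2+\mathrm{tr}\,\Sigma\le\rho^2\big\}.$$

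In the variables $\bar v$ and $M=\Sigma+\bar v\bar v^\top$, the constraints are $M\succeq\bar v\bar v^\top$ and $\mathrm{tr}\,M\le\rho^2$. With the convention $0/0=0$,
$$\kappa=1-\frac{(1-\bar v\cdot z)_+^2}{1-2\bar v\cdot z+z^\top Mz}.$$
The fraction is quadratic-over-linear, so the objective is concave and semidefinite representable. The feasible set is bounded and has an explicit interior point. For finitely supported $\nu$, we can therefore compute $\mathsf S_\nu(\rho)$ to any additive accuracy in polynomial time. We ignore this accuracy below.

**Theorem 4.1.** *For every target $\nu$ and every $\rho>0$,*
$$\omega_\nu(\rho)\le\mathsf S_\nu(\rho)\le6.4\,\mathsf T\omega_\nu(\rho).$$

Let $\hat\nu$ be the empirical distribution of $m\ge d$ unlabelled target points drawn independently of $h$, and put $\epsilon_m=(d\log(em/d)+\log(1/\delta))/m$.

**Theorem 4.2.** *Under the conditions of Lemma 3.1, let $\hat B=2\mathsf S_{\hat\nu}(\rho)+C\epsilon_m$ for a suitable universal constant $C$. With probability at least $1-\delta$, we have $R_\nu(h)\le\hat B+\lambda_r^*$ and*
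$$\hat B\le26\,\mathsf T\omega_\nu(\rho)+\mathcal O(\epsilon_m)\le104\,\frac{c_2}{c_1}\inf_\phi U_\phi(r+r_1)+\mathcal O(\epsilon_m).$$

**Remark 4.1.** Computing $\hat B$ requires no adversary and no choice of $\phi$ or $t$. The target need not have a density, finite moments, or any overlap with the source. For example, Remark 3.1 gives the fast rate $\hat B=\mathcal O(\mathrm D_{\rm KL}^{h,\mathcal H}+r+r_1+\epsilon_m)$ for isotropic log-concave sources.

## 5 Limits of Sharper Bounds via Localization

Localized $f$-DD ignores all hypotheses outside the Rashomon set. The Hardy average only discounts them, by the inverse square of their distance. We now show that an efficient bound cannot discount them faster.

**Definition 5.1** (Envelope). An envelope is a nondecreasing $\omega:[0,\infty)\to[0,1]$ such that $\omega(K)=1$ for some $K<\infty$ and $\omega(s)/s^2\to\infty$ as $s\to0$. Its value at radius $\rho$ is
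$$V_\omega(\rho)=\sup\{\mathsf S_\nu(\rho):\omega_\nu\le\omega\},$$
where $\nu$ ranges over finitely supported targets in all dimensions.

Here $\omega_\nu\le\omega$ means that the inequality holds at every radius.

**Theorem 5.1.** *Let $\omega$ be an envelope such that $\omega(s)$ is concave in $s^2$, and let $\rho>0$ be rational. Then*
$$\tfrac12\mathsf T\omega(\rho)\le V_\omega(\rho)\le6.4\,\mathsf T\omega(\rho).$$
*For every $\eta>0$, it is NP-hard to separate lists with $\omega_\nu(\rho)\ge V_\omega(\rho)-\eta$ from lists with $\omega_\nu\le\omega$. Consequently, unless P = NP, every polynomial-time certificate satisfies*
$$\sup_{\nu:\ \omega_\nu\le\omega}B(\nu,\rho)\ \ge\ \sup_{\nu:\ \omega_\nu\le\omega}\mathsf S_\nu(\rho).$$

**Remark 5.1.** The last inequality loses no constant. One program, which is not told $\omega$, is optimal for all these envelopes. The proof turns a feasible $(\bar v,\Sigma)$ into a reduction. A satisfying assignment yields a tilt for which $v\cdot z$ follows Cantelli's extremal two-point laws. Without one, every tilt behaves like a mixture of Gaussian tilts of the original target.

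Steeper envelopes require a stronger assumption. For a regular graph on $N$ vertices with random walk matrix $A$, write $e(F,F')=\mathbf 1_F^\top A\mathbf 1_{F'}$.

**Small-Set Expansion Hypothesis** (SSEH [12]). For every $\varepsilon>0$ there is $\delta>0$ such that, with $k=\delta N$, it is NP-hard to separate graphs in which some $k$-set $F$ has $e(F,F)\ge(1-\varepsilon)k$ from graphs in which every $k$-set has $e(F,F)\le\varepsilon k$.

**Theorem 5.2.** *Assume SSEH. For every $q>0$ there is $c_q>0$ with the following property. Let $\omega$ be an envelope with $\omega(Ls)\le L^q\omega(s)$ for all $L\ge1$ and $s>0$, and let $\rho>0$ be rational. Then it is NP-hard to separate lists with $\omega_\nu(\rho)\ge c_q\mathsf T\omega(\rho)$ from lists with $\omega_\nu\le\omega$.*

By (1), the condition $\omega_\nu(s)\le(s/\gamma)^q$ corresponds to a marginal transfer exponent $1/q$ at $h$, in the sense of [5].

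**Corollary 5.1.** *Let $x=\rho/\gamma\le1$. Over targets with $\omega_\nu(s)\le(s/\gamma)^q$ for all $s$, the best worst-case value of a polynomial-time certificate has the following order. For $q\ge2$, the lower bounds allow an arbitrarily small additive constant in the condition on $\omega_\nu$.*

| Range | Unlimited time | Polynomial time | Assumption |
|---|---|---|---|
| $0<q<2$ | $x^q$ | $(2x^q-qx^2)/(2-q)$ | P $\ne$ NP |
| $q=2$ | $x^2$ | $x^2(1+2\log(1/x))$ | P $\ne$ NP |
| $q>2$ | $x^q$ | $x^2$ | P $\ne$ NP and SSEH |

*The implied constants are universal in the first two rows and depend on $q$ in the third.*

**Remark 5.2.** If the profile equals $\min\{1,(s/\gamma)^q\}$, then $U_\phi(c_2\rho)\ge x\,U_\phi(c_2\gamma)\ge x$ for every $\phi$. For $q>1$, passing to powers as suggested in [1] thus gives a real and efficiently computable improvement. The improvement stops at $x^2$.

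Finally, we return to the localized $f$-DD.

**Corollary 5.2.** *Let the source be standard Gaussian and labelled by $h$, and let $r\in(0,1/4]$ be rational. It is NP-hard to separate the following two cases:*

1. *Some $h'\in\mathcal H_r$ has $\nu(h\ne h')\ge\frac1{100}r\log(1/r)$.*
2. *$\mathrm D_\phi^{h,\mathcal H_r}=0$ for every $\phi$.*

*Under SSEH, for every $q\ge2$, the mass in the first case can be taken to be $c_q'r^{2/q}$, where $c_q'>0$ depends only on $q$.*

**Remark 5.3.** In the second case, Theorem 5.1 of [1] gives $R_\nu(h)\le\lambda_r^*+\mathcal O(r)$, for instance with KL, $C_1=1$ and $C_2=e-2$. In the first case, labelling the target by $h'$ gives $\lambda_r^*\le r$ and $R_\nu(h)\ge\frac1{100}r\log(1/r)$. Unless P = NP, no valid polynomial-time bound is within a constant factor of the localized one. Theorem 4.2 achieves such a factor for the global one.

## 6 Other Related Works

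**Testing Distribution Shift.** The closest work is by Chandrasekaran et al. [7], in the testable learning model of [8]. Their localized discrepancy testers are guaranteed to accept targets that match low-degree statistics of the source, or that have bounded fourth moments and bounded marginal densities. They also prove NP-hardness of testing the global discrepancy between worst-case pairs of distributions. Spectral tests of halfspace disagreement appear in [9], and spectral outlier removal under shift in [10]. Our guarantee depends only on the profile of the target, and our hardness holds with a fixed anchor and a known Gaussian source.

**Relaxations and Hardness.** Semidefinite relaxations that count points beyond a threshold are used for mean estimation by Hopkins [13]. The Gaussian rounding in Theorem 4.1 is close to that of Depersin and Lecué [14]. Converting a relaxation gap into hardness is the principle of Raghavendra [15]. We avoid the Unique Games Conjecture through the subspace encoding of Guruswami et al. [16] and Briët, Regev and Saket [17], and Lemma A.3 is their decoding argument. Theorem 5.2 follows the approach of Barak et al. [18] and Hopkins and Li [19], who prove SSEH-hardness of certifying moments and resilience. The idea of following the reduction by an averaging step comes from [19].

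## 7 Conclusion and Future Work

For halfspaces, the Hardy average of the disagreement profile is the polynomial-time limit of localization. Global $f$-DD bounds can be matched up to a constant, and localized ones cannot. Our lower bounds concern computing a bound on worst-case targets, and they do not affect the validity of the population bounds in [1]. Beyond quadratic growth we rely on SSEH and determine the optimum only up to constants. Removing that assumption, and treating multiclass linear heads, remain open.

## Appendix A: Some Technical Lemmas

We quote two results.

**Lemma A.1** (Relative VC bound; see [20, Theorem 5.1]). *There is a universal $C$ such that, for any class of VC dimension at most $d$, with probability at least $1-\delta$ every set $F$ in the class satisfies $\nu(F)\le2\hat\nu(F)+C\epsilon_m$ and $\hat\nu(F)\le2\nu(F)+C\epsilon_m$.*

A Label Cover instance consists of a regular graph $([N],E)$ and a map $\pi_{e,u}:[n]\to[n']$ for each edge $e$ and endpoint $u$. A labelling $l:[N]\to[n]$ satisfies $e=uu'$ if $\pi_{e,u}(l(u))=\pi_{e,u'}(l(u'))$.

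**Lemma A.2** (Smooth Label Cover [16]; [17, Theorem 2.1]). *For all $\zeta,\beta>0$ there are integers $n,n'$, and an integer $\Delta$ depending only on $\zeta$, such that it is NP-hard to separate fully satisfiable instances from instances in which every labelling satisfies less than a $\zeta$ fraction of the edges. The instances have three properties:*

1. *For every $u$ and $i\ne j$, at most a $\beta$ fraction of the edges at $u$ have $\pi_{e,u}(i)=\pi_{e,u}(j)$.*
2. *Every fibre of every $\pi_{e,u}$ has at most $\Delta$ elements.*
3. *Every set of $pN$ vertices spans at least $p^2|E|/2$ edges.*

We use the following consequence, which is implicit in [17, Section 3].

**Lemma A.3.** *For every $\tau\in(0,1)$ there is $n$ such that, for rational subspaces $W\subseteq(\mathbb R^n)^N$, it is NP-hard to separate:*

- *(Yes) Some $y\in W$ has every block $y_u$ equal to a standard basis vector.*
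- *(No) Every $y\in W$ with $\frac1N\sum_u\|y_u\|^2\le1$ has $\|y_u\|_\infty\le\tau$ for all but at most $\tau N$ blocks.*

*Proof.* Take $\zeta=(\tau^2/16)(\tau^3/8)^2$, which fixes $\Delta$. Then put $\Lambda=32\Delta^2/\tau^3$ and $\beta=\tau^2/(16\Lambda^2)$. Define $W$ by
$$\sum_{i\in\pi_{e,u}^{-1}(j)}y_{u,i}=\sum_{i\in\pi_{e,u'}^{-1}(j)}y_{u',i}\qquad(e=uu'\in E,\ j\in[n']).$$
A satisfying labelling gives the Yes property.

Suppose that $y$ violates the No property. By Markov's inequality, there is a set $F$ of at least $\tau N/2$ vertices with $\|y_u\|_\infty>\tau$ and $\|y_u\|^2\le2/\tau$. It spans at least $\tau^2|E|/8$ edges. For $u\in F$, let
$$L_u=\{i:|y_{u,i}|\ge\tau/(4\Delta)\},\qquad L_u'=\{i:|y_{u,i}|\ge\tau/2\}.$$
Then $|L_u|\le\Lambda$ and $1\le|L_u'|\le8/\tau^3$. Discard every edge with an endpoint $u\in F$ such that $\pi_{e,u}$ is not injective on $L_u$. By property 1, this removes at most $\Lambda^2\beta|E|=\tau^2|E|/16$ edges.

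Take a remaining edge $e=uu'$ inside $F$, choose $i$ with $|y_{u,i}|>\tau$, and let $j=\pi_{e,u}(i)$. At either endpoint, the fibre over $j$ contains at most one element of $L_u$ (respectively $L_{u'}$). Its other coordinates contribute at most $\tau/4$ in absolute value. Hence the sum at $u$ has magnitude at least $3\tau/4$, and the fibre at $u'$ meets $L'_{u'}$.

Labelling each $u\in F$ independently and uniformly from $L_u'$ satisfies each such edge with probability at least $(\tau^3/8)^2$. Some labelling therefore satisfies at least a $\zeta$ fraction of all edges. ∎

**Lemma A.4.** *For all $K\ge1$ and $\tau\in(0,1)$ there is $\varepsilon>0$ with the following property. If $k\ge2$ and every $k$-set has $e(F,F)\le\varepsilon k$, then every $y$ with $\|y\|^2\le K^2k$ satisfies $|\{i:|(Ay)_i|>\tau\}|\le\tau k$.*

*Proof.* Let $F_1=\{i:|(Ay)_i|>\tau\}$, $F_2=\{i:|y_i|>\tau/2\}$ and $F=F_1\cup F_2$. Since $\|Ay\|\le\|y\|$, we have $|F|\le Lk$ with $L=5K^2/\tau^2$.

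We claim that $e(F,F)\le2L^2\varepsilon k$. If $|F|\le k$, enlarge $F$ to a $k$-set. Otherwise, average over random $k$-subsets of $F$, which contain any given vertex or pair with probability at least $1/(2L^2)$.

The entries of $A\mathbf 1_{F_1}$ lie in $[0,1]$ and sum to $|F_1|$. Splitting the coordinates according to $F_2$ and applying Cauchy–Schwarz,
$$\tau|F_1|\le\langle A\mathbf 1_{F_1},|y|\rangle\le\tfrac\tau2|F_1|+\|y\|\sqrt{e(F_1,F_2)}.$$
Hence $|F_1|\le2KL\sqrt{2\varepsilon}\,k/\tau$, which is at most $\tau k$ for small $\varepsilon$. ∎

## Appendix B: Omitted Proofs

### B.1 Proofs of Lemmas 3.1 and 3.2

Any $h'\in\mathcal H_r$ has $\mu(h\ne h')\le r+r_1$. By (1), its angle from $h$ is $\theta\le(r+r_1)/c_1\le1$, so $\tan\theta\le2\theta\le\rho$. By (2), $R_\nu(h)\le\omega_\nu(\rho)+R_\nu(h')$. Taking the infimum over $h'$ proves Lemma 3.1.

For $\|v\|\le\rho$ and $\varepsilon>0$, (1), (2) and (3) give
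$$\nu(v\cdot z\ge1)\le\nu(h\ne h_{w-(1+\varepsilon)v})\le a+bc_2(1+\varepsilon)\rho.$$
Thus $\omega_\nu(\rho)\le a+bc_2\rho$ for all $\rho$. Since $\int_0^1\tau^{-1/2}d\tau=2$, we get $\mathsf T\omega_\nu(\rho)\le a+2bc_2\rho$. Taking the infimum over $t$ and $\alpha$ proves Lemma 3.2. ∎

### B.2 Proof of Theorem 4.1

Taking $\Sigma=0$ gives $\omega_\nu\le\mathsf S_\nu$.

For the other inequality, Cauchy–Schwarz gives $(a^2+\sigma^2)(\sigma^2+(1-a)^2)\ge\sigma^2$, so $\kappa(a,\sigma^2)\le\min\{1,a^2+\sigma^2\}$. The objective at a feasible $(\bar v,M)$ is therefore at most
$$\mathbb E_\nu\min\{1,z^\top Mz\}=\int_0^1\nu(z^\top Mz\ge\tau)\,d\tau.$$
Let $G\sim\mathcal N(0,M)$ and $p_0=\Pr(\mathcal N(0,1)\ge1)>1/6.4$. If $z^\top Mz\ge\tau$, then $G\cdot z\ge\sqrt\tau$ with probability at least $p_0$. By Fubini's theorem,
$$p_0\,\nu(z^\top Mz\ge\tau)\le\mathbb E_G\,\omega_\nu(\|G\|/\sqrt\tau).$$
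Integrating over $\tau$ bounds the objective by $p_0^{-1}\mathbb E\,\mathsf T\omega_\nu(\|G\|)$. Since $\mathbb E\|G\|^2\le\rho^2$ and $\mathsf T\omega_\nu$ is concave in the squared radius, Jensen's inequality completes the proof. ∎

### B.3 Proof of Theorem 4.2

The sets $\{z:v\cdot z\ge1\}$ have VC dimension at most $d$. On the event of Lemma A.1, at every radius,
$$\omega_\nu\le2\omega_{\hat\nu}+C\epsilon_m,\qquad\omega_{\hat\nu}\le2\omega_\nu+C\epsilon_m.$$
The first inequality, Theorem 4.1 and Lemma 3.1 give $R_\nu(h)\le\hat B+\lambda_r^*$. The second and Theorem 4.1 give $\mathsf S_{\hat\nu}(\rho)\le6.4(2\mathsf T\omega_\nu(\rho)+C\epsilon_m)$. Finally, Lemma 3.2 gives $\mathsf T\omega_\nu(\rho)\le U_\phi(2c_2\rho)\le4(c_2/c_1)U_\phi(r+r_1)$. ∎

### B.4 Proof of Theorem 5.1

**The size of $V_\omega$.** The upper bound follows from Theorem 4.1. For the lower bound, take $\Gamma$ as in (4); it is bounded. Put $\Gamma_\varepsilon=\varepsilon(\lfloor\Gamma/\varepsilon\rfloor+1)$. The one-dimensional target $z=1/\Gamma_\varepsilon$ has finite support, and its profile at $s$ is at most $\Pr(\Gamma<s)\le\omega(s)$. Choosing $\bar v=0$ and $\Sigma=\rho^2$, and letting $\varepsilon\to0$, gives
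$$V_\omega(\rho)\ge\mathbb E\frac{\rho^2}{\rho^2+\Gamma^2}\ge\tfrac12\mathsf T\omega(\rho).$$

We now construct the reduction. Fix $\eta\in(0,1/2)$ and $K\ge\max\{1,\rho\}$ with $\omega(K)=1$. The condition $\omega_\nu\le\omega$ needs checking only for $\|v\|\le K$.

**Step 1: a nearly extremal target.** Choose a finitely supported $\nu_0$ with $\omega_{\nu_0}\le\omega$, and a feasible $(\bar v,\Sigma)$ of value greater than $V_\omega(\rho)-\eta$.

By concavity in $(\bar v,M)$, a small move toward an interior point lets us assume that $\Sigma\succ0$ and that the trace constraint is strict. The only discontinuity of $\kappa$, at $(1,0)$, is then avoided. We may therefore take $\bar v\ne0$, $\Sigma$ and the support points to be rational. To preserve $\omega_{\nu_0}\le\omega$ here, replace each support point $z_0$ by a rational point within $\varepsilon'/K$ of $(1-\varepsilon')z_0$, for small $\varepsilon'$.

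Write $\bar v=a_0\mathbf e$ and $\Sigma=b_0^2\Sigma_0$, where $\|\mathbf e\|=\mathrm{tr}\,\Sigma_0=1$ and $a_0,b_0>0$. Then $a_0^2+b_0^2\le\rho^2$. For a support point $z_0$, put $a=\bar v\cdot z_0$ and $\sigma^2=z_0^\top\Sigma_0z_0$. There is a variable $\xi$ with at most two values, mean zero and variance $\sigma^2$ such that
$$\Pr(a+b_0\xi\ge1)\ge\kappa(a,b_0^2\sigma^2)-\eta.\tag{5}$$
If $\sigma=0$, take $\xi=0$. Otherwise, let $\xi=c$ with probability $\sigma^2/(\sigma^2+c^2)$, and $\xi=-\sigma^2/c$ with the remaining probability. Take $c=(1-a)/b_0$ if $a<1$, and a small positive rational $c$ if $a\ge1$.

**Step 2: the construction.** Let $W$ come from Lemma A.3, with $\tau$ chosen below, and let $\Pi$ be the orthogonal projection onto $W$. Draw $z_0\sim\nu_0$ and an independent uniform $u\in[N]$. Draw $\boldsymbol\xi\in\mathbb R^n$ with independent coordinates, each distributed as the variable $\xi$ of $z_0$. Let $\nu_1$ be the law of
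$$z=\big(\mathbf e\cdot z_0,\ \sqrt N\,\Pi(e_u\otimes\boldsymbol\xi)\big),$$
where $e_u\otimes\boldsymbol\xi$ places $\boldsymbol\xi$ in block $u$. There are $\mathcal O(N)$ outcomes.

For $v=(v_0,v_1)$, put $y=\sqrt N\,\Pi v_1\in W$. Then
$$v\cdot z=v_0\,\mathbf e\cdot z_0+y_u\cdot\boldsymbol\xi,\qquad v_0^2+\mathbb E_u\|y_u\|^2\le\|v\|^2.\tag{6}$$

**Step 3: the Yes case.** Let $y^*\in W$ have standard basis vectors as blocks, and take $v=(a_0,b_0y^*/\sqrt N)$. Then $\|v\|\le\rho$, and given $z_0$ the variable $v\cdot z$ is distributed as $a+b_0\xi$. By (5),
$$\nu_1(v\cdot z\ge1)\ge V_\omega(\rho)-2\eta.\tag{7}$$

**Step 4: the No case.** Let $\|v\|\le K$ and $\varepsilon\in(0,1/4]$. Lemma A.3, applied to $y/K$, shows that all but a $\tau$ fraction of the blocks satisfy $\|y_u\|_\infty\le K\tau$.

Fix a smooth $\chi$ with $\mathbf 1\{x\ge1-2\varepsilon\}\le\chi(x)\le\mathbf 1\{x\ge1-3\varepsilon\}$. Condition on $z_0$ and on such a block $u$. Replace the coordinates of $\boldsymbol\xi$, one at a time, by independent $\mathcal N(0,\sigma^2)$ variables. The first two moments agree, so Taylor's theorem bounds the total change in $\mathbb E\chi(v\cdot z)$ by
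$$C_0\sum_i|y_{u,i}|^3\le C_0K\tau\|y_u\|^2.$$
The constant $C_0$ depends only on $\|\chi'''\|_\infty$ and the laws chosen in Step 1. It does not depend on $\tau$, $n$ or $N$.

After the replacement, $v\cdot z$ has the same conditional law as $G\cdot z_0$, where
$$G=v_0\mathbf e+\|y_u\|\,\Sigma_0^{1/2}g$$
and $g$ is an independent standard Gaussian vector. With $u$ uniform, $G$ is independent of $z_0$, and $\mathbb E\|G\|^2\le\|v\|^2$ by (6). We use $\omega_{\nu_0}\le\omega$, then Jensen's inequality, and then the fact that $\omega(s)/s^2$ is nonincreasing:
$$\Pr(G\cdot z_0\ge1-3\varepsilon)\le\mathbb E\,\omega\Big(\frac{\|G\|}{1-3\varepsilon}\Big)\le\omega\Big(\frac{\|v\|}{1-3\varepsilon}\Big)\le\frac{\omega(\|v\|)}{(1-3\varepsilon)^2}.$$
Adding the exceptional blocks and the replacement error gives
$$\nu_1(v\cdot z\ge1-2\varepsilon)\le\frac{\omega(\|v\|)}{(1-3\varepsilon)^2}+(1+C_0K^3)\tau.\tag{8}$$

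Small radii need a separate estimate. By (6), $\mathbb E(v\cdot z)^2\le L\|v\|^2$ with $L=\max\|z_0\|^2$. The left side of (8) is therefore also at most $4L\|v\|^2$. By Definition 5.1, there is $\rho_0>0$ such that $4Ls^2\le\omega(s)$ for $s\le\rho_0$, and $\omega(\rho_0)>0$. Choose first $\varepsilon$ and then $\tau$ so that
$$(1-\eta)\Big[(1-3\varepsilon)^{-2}+\frac{(1+C_0K^3)\tau}{\omega(\rho_0)}\Big]\le1.$$
Combining the ranges $\|v\|\le\rho_0$ and $\|v\|>\rho_0$ yields
$$(1-\eta)\,\nu_1(v\cdot z\ge1-2\varepsilon)\le\omega(\|v\|)\qquad(\|v\|\le K).\tag{9}$$

**Step 5: rounding to a list.** Replace each outcome $z$ by a rational $\tilde z$ within $\varepsilon/K$ of $(1+\varepsilon)z$, taking $\varepsilon$ and $K$ rational. This takes polynomial time, because $\Pi$ is rational and the values fixed in Step 1 are algebraic constants. For $\|v\|\le K$,
$$v\cdot z\ge1\ \Longrightarrow\ v\cdot\tilde z\ge1\ \Longrightarrow\ v\cdot z\ge1-2\varepsilon.$$

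Each outcome has probability $p/N$, with $p$ in a fixed finite set. Replace $p$ by a fixed rational in $[(1-2\eta)p,(1-\eta)p]$, and put the remaining mass at $z=0$. The result is a list $\nu$ of $\mathcal O(N)$ points.

In the Yes case, (7) gives $\omega_\nu(\rho)\ge V_\omega(\rho)-4\eta$. In the No case, (9) gives $\omega_\nu\le\omega$. Since $\eta$ is arbitrary, the hardness claim follows. A certificate with worst-case value below $V_\omega(\rho)$ would tell the two cases apart for small $\eta$. ∎

### B.5 Proof of Theorem 5.2

Rescaling $z$, we may assume $\rho=1$. Fix $K\ge1$ with $\omega(K)=1$, and $\rho_0>0$ such that $9x^2\le\omega(x)$ for $x\le\rho_0$. Put $\tau=\omega(\rho_0)/2$. Take $\varepsilon\le1/4$ small enough for Lemma A.4 with parameters $3K$ and $\tau$. Take $\delta$ and a graph from SSEH; we may assume $k=\delta N\ge2$.

**The construction.** Let $\Gamma'$ take values in $\{1,2,4,\dots\}$ with $\Pr(\Gamma'\le2^j)=\omega(2^j)$, and put $s=\Gamma'^{-2}$. This variable has finite support. We have $\Pr(\Gamma'\le x)\le\omega(x)$ for all $x$, and $\Pr(\Gamma'\le x)\ge\omega(x/2)$ for $x\ge1$. Hence
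$$\mathbb Es=\int_0^1\Pr(\Gamma'\le u^{-1/2})\,du\ge\mathsf T\omega(1/2)\ge\tfrac14\mathsf T\omega(1).$$

Let $J=\lceil1/\delta\rceil$, and let $b$ be an integer in $[2\sqrt k,3\sqrt k]$. Given $s$, draw independent uniform vertices $i_1,\dots,i_J$ and independent symmetric $\sigma_1,\dots,\sigma_J\in\{0,\pm1\}$ with $\Pr(\sigma_l\ne0)=s/(J\delta)$. Let $\nu_1$ be the law of $z=b\sum_l\sigma_lA_{i_l}$, where $A_i$ is the $i$th row of $A$.

For $y=bv$, we have $v\cdot z=\sum_lX_l$ with $X_l=\sigma_l(Ay)_{i_l}$. Given $s$, these terms are independent and symmetric, and
$$\sum_l\mathbb E[X_l^2\mid s]=s\|Ay\|^2/k\le9s\|v\|^2.\tag{10}$$

**The Yes case.** Let $F$ be a $k$-set with $e(F,F)\ge(1-\varepsilon)k$, and take $v=\mathbf 1_F/\sqrt k$. At least $k/2$ vertices have $(A\mathbf 1_F)_i\ge1/2$, and hence $(Ay)_i\ge1$. Given $s$, some $|X_l|$ is at least $1$ with probability at least $1-e^{-s/2}\ge s/3$.

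Now condition on all the magnitudes. With probability at least $1/4$, the first such term is positive and the others have a nonnegative sum. Therefore
$$\nu_1(v\cdot z\ge1)\ge\mathbb Es/12\ge\mathsf T\omega(1)/48.$$

**The No case.** Let $x=\|v\|\le K$. If $x\le\rho_0$, then (10) and Chebyshev's inequality give $\nu_1(v\cdot z\ge1)\le9x^2\le\omega(x)$.

Suppose $x>\rho_0$. By Lemma A.4 and a union bound, some $|X_l|$ exceeds $\tau$ with probability at most $\tau$. The truncated terms $X_l\mathbf 1\{|X_l|\le\tau\}$ are still symmetric, so Bernstein's inequality gives
$$\Pr(v\cdot z\ge1\mid s)\le\tau+\exp\Big(-\frac1{18sx^2+2\tau/3}\Big)\le2\tau+\exp\Big(-\frac1{36sx^2}\Big),$$
where we used $e^{-3/(4\tau)}\le\tau$. If $\mathcal E$ is an independent standard exponential variable, then
$$\mathbb E\exp\Big(-\frac{\Gamma'^2}{36x^2}\Big)=\Pr(\Gamma'\le6x\sqrt{\mathcal E})\le\mathbb E\,\omega(6x\sqrt{\mathcal E})\le C_q\,\omega(x),$$
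with $C_q=\mathbb E\max\{1,6\sqrt{\mathcal E}\}^q$. Since $2\tau\le\omega(x)$, we obtain $\nu_1(v\cdot z\ge1)\le(C_q+1)\omega(x)$.

**Rounding to a list.** There are $\mathcal O(N^J)$ outcomes, all rational points. Each has probability $p/N^J$, with $p$ in a fixed finite set. Replace $p$ by a fixed rational between $p/(2C_q+2)$ and $p/(C_q+1)$, and put the remaining mass at $z=0$. This proves the theorem with $c_q=1/(96(C_q+1))$. ∎

### B.6 Proofs of Corollaries 5.1 and 5.2

For $\omega(s)=\min\{1,(s/\gamma)^q\}$ and $x=\rho/\gamma\le1$,
$$\mathsf T\omega(\rho)=x^2+2x^2\int_x^1s^{q-3}ds.\tag{11}$$
This equals the polynomial-time entry of the table for $q\le2$, and it lies between $x^2$ and $qx^2/(q-2)$ for $q>2$. Theorem 4.1 gives the upper bounds.

For $q<2$, Theorem 5.1 applies to $\omega$. For $q\ge2$, use the envelope $\min\{1,\eta+(s/\gamma)^q\}$ with any $\eta>0$. Theorem 5.1 applies to it when $q=2$, and Theorem 5.2 applies when $q>2$. This proves Corollary 5.1.

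For Corollary 5.2, take $q\ge2$ and the envelope
$$\omega(s)=\min\Big\{1,\ \frac s8+\frac r2\Big(\frac s{4r}\Big)^q\Big\}.$$
The members of $\mathcal H_r$ are the halfspaces $h'=h_{w-v}$ with $\|v\|\le\tan(\pi r)$, and $\pi r\le\tan(\pi r)\le4r\le1$. If $\omega_\nu\le\omega$, each of them satisfies
$$\nu(h\ne h')\le\omega(\|v\|)\le\frac{\|v\|}4\le\frac{\arctan\|v\|}\pi=\mu(h\ne h').$$
Since $\phi^*(y)\ge y$ implies $I_\phi(t,p)\ge tp$, the localized $f$-DD is zero for every $\phi$.

For $q=2$, the envelope is concave in $s^2$, and (11) gives $\mathsf T\omega(r)\ge(r/32)\log(32/r)$. Apply Theorem 5.1 at radius $r$ with $\eta=\mathsf T\omega(r)/6$. In the Yes case, some $v$ with $\|v\|\le r$ has
$$\nu(v\cdot z\ge1)\ge\tfrac13\mathsf T\omega(r)\ge\tfrac1{100}r\log(1/r).$$
By (2), the halfspace $h_{w-2v}\in\mathcal H_r$ disagrees with $h$ on at least this mass.

For general $q\ge2$, (11) gives $\mathsf T\omega(r)\ge(r/2)^{2/q}/16$. Applying Theorem 5.2 in place of Theorem 5.1 gives the last claim. ∎
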